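# Multiagent Reinforcement Learning: General-Sum Discounted Stochastic Games That Trap Replicator and Gradient Dynamics under Every Restart from an Average of the Last Run

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A standard remedy for cycling in games is to run a learning dynamic, average the run, and restart from the average. This paper proves that the remedy can fail for every choice of run lengths and averaging weights, even if they are chosen with full knowledge of the game.

The result concerns dynamics that move probability towards better actions at rates lying between fixed bounds, including the replicator dynamic and projected policy gradient ascent. For any such bounds and any discount factor in (0,1), we construct an open set of 2-agent, 11-state stochastic games with a trap. The trap contains the uniform profile and all but an arbitrarily small fraction of all profiles. It lies at distance more than 1/4 from every stationary Nash equilibrium, and no restart from a weighted average of the last run can leave it.

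We also show that no such trap exists, in any discounted stochastic game, once restarts may mix in profiles from a fixed, arbitrarily small ball.

**Categories and Subject Descriptors**

I.2.6 [**Artificial Intelligence**]: Learning; I.2.11 [**Artificial Intelligence**]: Distributed Artificial Intelligence—*Multiagent systems*

**General Terms**

Algorithms, Theory

**Keywords**

stochastic games, replicator dynamics, policy gradient, averaging, restarts, impossibility theorems

## 1. INTRODUCTION

Learning rules that find an optimal policy for a single agent often cycle when several agents use them together. In zero-sum matrix games the cycles do little harm, because their time averages approach equilibrium [11], and restarting from the average speeds up convergence [2]. Can averaging and restarting deliver equilibria of general-sum stochastic games as well?

Akchurina [1] proposed this with the algorithm Nash-DE. It starts at the uniform profile, follows the replicator dynamic for time $T$, and restarts from the time average. Its convergence rests on assumptions that were checked experimentally, and it solved about 90% of the random games tested. One could hope to solve the remaining games with better run lengths, better learning rates [4], or nonuniform weights such as those in [3, 5].

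A number of negative results are known, but they leave this hope open.

- Shapley's example [16] and its relatives [8, 12, 18] defeat particular dynamics or their uniform time averages. Yet the equilibrium of Shapley's game lies in the convex hull of a single cycle, so one well-weighted average finds it.
- Hart and Mas-Colell [10] and Toonsi and Shamma [17] rule out local stability for classes of uncoupled dynamics.
- Milionis et al. [14] show that in certain games every continuous autonomous dynamic fails from some initial condition.

These theorems do not prevent a suitably chosen sequence of restarts from reaching an equilibrium.

In this paper we construct games in which, from the uniform profile and from most others, no such sequence exists. The obstruction does not depend on uncoupledness, on continuity of the restart rule, or on computational hardness. It survives small changes of the game and small estimation errors. To our knowledge it is the first obstruction that covers all run lengths and all weights.

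Section 2 gives the definitions and three lemmas. Section 3 states and proves the trap theorem, and section 4 discusses its conditions. Section 5 shows that a small change to Nash-DE removes the obstruction in every game.

## 2. PRELIMINARIES

*Definition 1.* A discounted stochastic game has finitely many agents $k$, states $s$ and actions $a$, rewards $r^k$, transition probabilities $P$, and a discount factor $\gamma\in(0,1)$. A *profile* $\pi=(\pi^k_{sa})$ consists of one stationary policy per agent, and $\Phi$ is the set of profiles. The discounted value of agent $k$ at $s$ is $V^k_s(\pi)$. If $k$ first plays $a$ and then follows $\pi$, the value is $Q^k_s(a;\pi)$.

*Definition 2.* A profile is an $\varepsilon$-*equilibrium* if no agent can raise its value at any state by more than $\varepsilon$ by changing its policy. A *Nash equilibrium* is a $0$-equilibrium.

We call $Q^k_s(a;\pi)-V^k_s(\pi)$ an *advantage* and use two standard facts [7]. If some advantage exceeds $\varepsilon$, then $\pi$ is not an $\varepsilon$-equilibrium. If none does, then $\pi$ is an $\varepsilon/(1-\gamma)$-equilibrium.

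The *distance* between two profiles is the largest total variation distance between their components $\pi^k_s$. Nash-DE uses the replicator dynamic

$$\dot\pi^k_{sa}=\big[Q^k_s(a;\pi)-V^k_s(\pi)\big]\,\pi^k_{sa}.\tag{1}$$

We allow many other dynamics. A *rate bound* is a nondecreasing function $h:[0,1]\to[0,1]$ with $h(0)=0$ and $h(t)>0$ for $t>0$.

*Definition 3.* Let $\zeta\ge0$. An $(h,\zeta)$-*run* is an absolutely continuous curve $\pi:[0,T]\to\Phi$ with the following property. For almost every time, and for each agent and state (whose indices we omit), there are flows $J_{ab}$ from action $a$ to action $b\ne a$ such that $\dot\pi_a=\sum_{b\neq a}(J_{ba}-J_{ab})$ and

$$h\big(\min(\pi_a,\pi_b)\big)\,\big(Q(b)-Q(a)-\zeta\big)_+\ \le\ J_{ab}\ \le\ \big(Q(b)-Q(a)+\zeta\big)_+ .\tag{2}$$

For example, (1) has $J_{ab}=\pi_a\pi_b(Q(b)-Q(a))_+$, so we may take $h(t)=t^2$. The parameter $\zeta$ allows arbitrary errors of size $\zeta/2$ in the action values.

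*Definition 4.* Profiles $\pi^{(0)},\pi^{(1)},\dots$ form an $(h,\zeta)$-*restart sequence* if each $\pi^{(i+1)}$ lies in the convex hull of some $(h,\zeta)$-run starting at $\pi^{(i)}$.

Nothing is assumed about how the runs, their lengths and the weights are selected.

*Definition 5.* A *network* has two agents and finitely many *sites*. At each site $s$, agent $k$ chooses a mixed action $z^k_s$. Writing $-k$ for the other agent, the payoff of action $a$ of agent $k$ at $s$ is

$$U^k_s(a;z)=R^k_s(a,z^{-k}_s)+\sum_{s'}c^k_{sas'}\,\varphi^k_{s'}(z^{-k}_{s'}).$$

Here $R^k_s$ is a payoff matrix, the $c^k_{sas'}$ are real numbers, and $\varphi^k_{s'}$ is one linear function for each agent and site. Runs are defined by (2) with $U$ in place of $Q$. An *equilibrium* is a profile $z$ in which every action used maximizes the corresponding $U^k_s(\cdot\,;z)$.

### 2.1 Useful Lemmas

LEMMA 1. *Let $f$ be absolutely continuous with $f(0)\le0$. If for some $c>0$ we have $\dot f\le0$ almost everywhere on $\{0<f<c\}$, then $f\le0$ throughout.*

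PROOF. Otherwise $f$ increases from $0$ to a positive value over an interval in whose interior $0<f<c$. Integrating $\dot f$ over that interval gives a contradiction. □

The basic component of our network is a $3\times4$ bimatrix game, the *cell*. It combines the Hofbauer–Swinkels form of Shapley's game [12] with an outside option, in the manner of [18].

Agent 1 plays $x$ on the rows $\mathbb Z_3$, and agent 2 plays $y$ on the columns $\mathbb Z_3\cup\{*\}$. For a parameter $0<\beta\le1/200$:

- row $a$ earns $\beta y_{a-1}-y_{a+1}$;
- column $b\in\mathbb Z_3$ earns $\beta x_b-x_{b-1}$;
- column $*$ earns $-1/5$.

Up to $\beta$, the payoff differences of both agents are those of $-\Psi$, where

$$\Psi(x,y)=\sum_{a\in\mathbb Z_3}x_ay_{a+1}+y_*/5 .$$

LEMMA 2.

1. *Every equilibrium of the cell has $y_*=1$.*
2. *For every rate bound $h$ there is $\beta\in(0,1/200]$ with the following property. Let $(x,y)$ move according to (2) with $\zeta\le\beta$, under time-dependent payoffs whose differences stay within $5\beta$ of those of $-\Psi$. If $\Psi\le2\beta$ initially, then $y_*\le1/10$ throughout.*

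PROOF. 1. We first show that without column $*$ the only equilibrium is uniform. If one agent has full support, its indifference forces the other to be uniform, and then both are uniform.

Otherwise $y$ is supported in some $\{b,b+1\}$. Then row $b+1$ is strictly better than row $b$, so $x$ is supported in $\{b+1,b+2\}$. Hence column $b+1$ is strictly better than column $b$, and $y_{b+1}=1$. The unique best reply is row $b+2$, to which the unique best reply is column $b+2$. This is a contradiction.

Now suppose that an equilibrium of the cell has $y_*<1$. Conditioning $y$ on $\mathbb Z_3$ gives an equilibrium of the smaller game. The columns in $\mathbb Z_3$ therefore earn $(\beta-1)/3<-1/5$, which is impossible.

2. Let $\Psi_a$ denote the value of $\Psi$ when the owner of action $a$ plays it purely. Call $(x,y)$ *critical* if, for each agent, $\Psi_a$ is constant on its support. Two critical points with the same supports satisfy $\Psi(x,y)=\Psi(x',y)=\Psi(x',y')$. So there are finitely many critical values.

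Choose $0<\psi\le1/50$ such that $[\psi/2,\psi]$ contains none of them. By compactness there is $\sigma>0$ such that, whenever $\Psi\in[\psi/2,\psi]$, some agent has two actions $a,b$ of probability at least $\sigma$ with $\Psi_a-\Psi_b\ge\sigma$.

We have $\dot\Psi=\sum J_{ab}(\Psi_b-\Psi_a)$, summed over both agents. At most nine terms are positive, and in each of them both factors are at most $6\beta$. Hence, for $\Psi\in[\psi/2,\psi]$,

$$\dot\Psi\le324\beta^2-h(\sigma)(\sigma-6\beta)\sigma .$$

Take $\beta\le\psi/4$ so small that this is negative. Lemma 1 gives $\Psi\le\psi/2$ throughout, and $y_*\le5\Psi\le1/10$. □

The next lemma passes signals between states through continuation values, as the hardness reductions of [6] also do.

LEMMA 3. *Let a network with $N$ sites, $\gamma\in(0,1)$ and $e>0$ be given. There is a stochastic game whose states are the sites and one further state without choices, whose transition probabilities are all positive, and in which*

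$$\big|Q^k_s(a;z)-Q^k_s(b;z)-\big(U^k_s(a;z)-U^k_s(b;z)\big)\big|<e\tag{3}$$

*for all agents $k$, sites $s$, actions $a,b$ and profiles $z$.*

PROOF. The further state $o$ has reward $0$ and uniform transitions. For sites $s,s'$ and large $L$, put

$$r^k(s,a^1,a^2)=R^k_s(a^k,a^{-k})+L\varphi^k_s(a^{-k}),$$

$$P(s'|s,a^1,a^2)=\frac1{N+1}+\frac{c^1_{sa^1s'}+c^2_{sa^2s'}}{\gamma L}.$$

The remaining probability goes to $o$.

Values are $O(L)$, and any two transition distributions differ by $O(1/L)$. The Bellman equation therefore gives, uniformly in $z$,

$$V^k_{s'}-V^k_o=L\varphi^k_{s'}(z^{-k}_{s'})+O(1).$$

Terms that depend only on the other agent's action cancel in a difference of action values, so

$$Q^k_s(a)-Q^k_s(b)=R^k_s(a,z^{-k}_s)-R^k_s(b,z^{-k}_s)+\sum_{s'}\frac{c^k_{sas'}-c^k_{sbs'}}{L}\,(V^k_{s'}-V^k_o).$$

This equals $U^k_s(a)-U^k_s(b)+O(1/L)$. □

## 3. TRAP THEOREM

THEOREM 1. *For every $\alpha>0$ there are an integer $m$ and a closed set $M$ of profiles for 2 agents, 11 states and $m$ actions such that:*

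1. *$M$ contains the uniform profile and at least a fraction $1-\alpha$ of the volume of $\Phi$.*
2. *For every $\gamma\in(0,1)$ and every rate bound $h$, there are $\varepsilon,\zeta>0$ and a nonempty open set of games $(r^1,r^2,P)$ in each of which:*
   - *(a) every $(h,\zeta)$-restart sequence starting in $M$ stays in $M$, and so do all its runs;*
   - *(b) every $\varepsilon$-equilibrium has distance more than $1/4$ from $M$.*

We prove the theorem for a network and then transfer it to stochastic games.

The network has four cells arranged in a ring. Two switches record a position on the ring. A cell is either *parked* by strong additional payoffs or *released*. When a released cell plays $*$, the position advances and the next cell is released.

Every released cell plays $*$ in equilibrium, so no position supports an equilibrium. But a cell that has been parked during the current run falls into its cycle on release and keeps $y_*$ small. Thus one run advances by at most one position, and its convex hull never reaches across the ring.

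### 3.1 The Network

Let $j$ range over $\mathbb Z_4$. There are ten sites.

- **Four cells**, with mixed actions $(x_j,y_j)$. Put $\ell_j=y_{j*}+y_{j1}/20$ and $g_j=y_{j0}+y_{j2}$.
- **Four relays.** Each agent has the actions $0,1$. Agents 1 and 2 play action $1$ with probabilities $v_j$ and $w_j$.
- **Two switches**, also with actions $0,1$, and with probabilities $(p_0,q_0)$ and $(p_1,q_1)$. We extend the notation by $p_{j+2}=1-p_j$ and $q_{j+2}=1-q_j$.

The following quantities measure what remains to be done before cell $j$ is released:

$$A_j=(1-q_{j-1})+(1-w_{j+2})+\ell_{j+2}\in[0,3],$$

$$B_j=v_j+(1-p_{j-1})+(1-v_{j+2})+(1-x_{j+2,0})\in[0,4].$$

The *drive* of a binary choice is the payoff of action $1$ minus that of action $0$. The drives are as follows.

| Variable | Agent | Drive |
|---|---|---|
| $p_j$ | 1 | $K_0(q_j-\frac12+\ell_j-\ell_{j+2})$ |
| $q_j$ | 2 | $p_j-\frac12$ |
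| $v_j$ | 1 | $K_1(A_j-\delta/2)$ |
| $w_j$ | 2 | $K_2(B_j-\tau)$ |

The first two drives change sign under $j\mapsto j+2$, as they must.

Cell $j$ has the payoffs of section 2.1 with three additions. Row $0$ receives the bonus $H_1w_j$, column $1$ pays the penalty $H_2B_j/20$, and column $*$ pays the penalty $H_2B_j$.

This is a network in the sense of Definition 5. From other sites, agent 1 reads only the linear functions $q,w,\ell$, and agent 2 reads only $p,v$ and the probability of row $0$.

We fix the absolute constants

$$\delta=1/200,\qquad\delta'=\delta/16,\qquad\mu=\delta'/8.$$

Given a rate bound $h$, put $\nu(t)=h(t/2)/100$. Choose the remaining positive constants in the following order.

1. Take $\beta$ from Lemma 2.
2. Put $K_0=20/h(1/10)$, $K_1=1/(\delta h(\delta/8))$, $G=2K_0+5K_1+4$ and $T_1=1+2\delta/\nu(\delta/12)$.
3. Take $K_2$ with $h(\mu/2)(K_2\delta'/2-1)\ge G$.
4. Put $s_1=\beta/16$, and take $H_1$ with $h(\min(\mu,\beta/2))(H_1\mu/2-2)\ge\max(G,1/s_1)$.
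5. Put $s_0=\min(s_1,\delta'/(G+2H_1))$, and take $H_2$ with $h(\min(\mu/2,\beta/4))(H_2\delta'/20-2)\ge\max(G,1/s_0)$.
6. Take $\tau\le\min(\delta'/2,\ \beta/H_2,\ \mu/(8K_2T_1))$.
7. Take $\zeta\le\min(\beta,\ \tau/2,\ \mu\,\nu(\tau/8)/8)$.

### 3.2 The Trap

Let $C_j$ be the convex polytope of network profiles that satisfy:

- **(C1)** $p_j,q_j\le\frac15$; $\ v_{j+1},w_{j+1},x_{j+1,0}\ge\frac12$; $\ \ell_{j+1}\le2\delta$.
- **(C2)** $1-p_{j-1}\le4(1-q_{j-1})+\frac1{10}$.
- **(C3)** $v_j\ge(A_j-\delta)/8$.
- **(C4)** $w_j,\ x_{j0},\ g_j\ \ge(B_j-\delta')/8$.
- **(C5)** $y_{j*}\le\frac1{10}$.

The trap is $C=\bigcup_jC_j$. It does not depend on $h$. Every profile within distance $1/4$ of $C$ lies in the compact set

$$C^+=\bigcup_j\{p_j\le0.45,\ y_{j*}\le0.35\}.$$

LEMMA 4. *The network has no equilibrium in $C^+$.*

PROOF. Take an equilibrium with $p_j\le0.45$ and $y_{j*}\le0.35$. The drive of $q_j$ is negative, so $q_j=0$. Since $\ell_j\le0.4$, also $p_j=0$.

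We show that in any equilibrium, $p_j=q_j=0$ implies $p_{j+1}=q_{j+1}=0$.

First, $A_{j+1},B_{j+1}\ge1$. Hence $v_{j+1}=w_{j+1}=1$, $x_{j+1,0}=1$ and $\ell_{j+1}=0$. It follows in turn that

$$A_{j-1}=0,\qquad v_{j-1}=0,\qquad B_{j-1}=0,\qquad w_{j-1}=0 .$$

So cell $j-1$ has no additional payoffs, and Lemma 2 gives $\ell_{j-1}=1$. The drive of $p_{j-1}$ is then positive. Thus $p_{j-1}=1$ and $q_{j-1}=1$, which is the implication.

Applying it twice gives $p_{j+2}=0$, whereas $p_{j+2}=1-p_j=1$. □

LEMMA 5. *Every point of $C$ lies in $C_j\cap\{B_j>2\delta'\}$ for some $j$.*

PROOF. Take a point of $C_j$ with $B_j\le2\delta'$. Then $v_j\le\delta/8$, so (C3) gives $A_j\le2\delta$. These bounds on $A_j$ and $B_j$ imply (C1) for $j+1$.

Conditions (C2)–(C5) for $j+1$ follow from (C1) for $j$, because $A_{j+1}\le3$, $B_{j+1}\le4$ and $g_{j+1}\ge1-20\ell_{j+1}\ge\frac45$. So the point lies in $C_{j+1}$. Finally, $B_{j+1}\ge1-p_j>2\delta'$. □

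LEMMA 6. *An $(h,\zeta)$-run that starts in $C_j\cap\{B_j>2\delta'\}$ stays in $C_j$.*

PROOF. We write $p,q$ for $p_{j-1},q_{j-1}$, and omit the index $j$ from $v,w,x,y,g,A,B$. In particular, $x_0$ now means $x_{j0}$. A bar marks a variable with index $j+2$. Thus

$$A=(1-q)+(1-\bar w)+\bar\ell,\qquad B=v+(1-p)+(1-\bar v)+(1-\bar x_0).$$

Statements about derivatives hold almost everywhere. Time intervals are intersected with the domain of the run, and a hitting time is infinite if it is not attained.

We may assume that $y_*\le\frac15$ throughout. Indeed, under this assumption we prove $y_*\le\frac1{10}$, so by continuity $y_*$ never reaches $\frac15$.

*Speed bounds.* A binary variable $z$ with drive $D$ satisfies $-(\zeta-D)_+\le\dot z\le(\zeta+D)_+$. If $D\ge\zeta$, then $\dot z\ge h(\min(z,1-z))(D-\zeta)$, and symmetrically if $D\le-\zeta$.

In a cell, a flow that is not favored by the additional payoffs is at most $2$. Also $\bar w$ decreases at rate at most $K_2\tau+\zeta\le1$. Summing these bounds gives

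$$\dot g\ge-8,\qquad\dot A\le12,\qquad-(G+2H_1)\le\dot B\le G.\tag{4}$$

By (C4), each of $w,x_0,g$ initially exceeds $\mu$.

*Step 1: (C1) persists.* We have $\ell_j\le\frac14$. While $p_j,q_j<0.22$, both of their drives are below $-\zeta$. Lemma 1, applied to $\max(p_j,q_j)-\frac15$, gives $p_j,q_j\le\frac15$.

Hence $A_{j+1},B_{j+1}\ge\frac45$, and $v_{j+1},w_{j+1}$ are nondecreasing. In cell $j+1$ the additional payoffs then exclude every flow that decreases $x_{j+1,0}$ or increases $\ell_{j+1}$.

*Step 2: (C2) persists.* Let $f=1-p-4(1-q)-\frac1{10}$. If $f>0$, then $p<0.9$ and $q>0.775$. Since $\ell_{j+1}\le2\delta$, the drive of $p$ is then at least $K_0/4$.

If $p\le0.4$, we have $\dot p\ge0\ge\dot q$. Otherwise $\dot p\ge h(1/10)K_0/5=4\ge4\dot q$. In both cases $\dot f\le0$, and Lemma 1 applies.

*Step 3: small remainders decrease.* Suppose that $A<3\delta$. Then $q,\bar w>1-3\delta$, and (C2) gives $p>0.84$. Since $A_{j+2}\ge q$ and $B_{j+2}\ge p$, the drives of $p,q,\bar v,\bar w$ are all at least $\frac14$.

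In cell $j+2$, row $0$ is better than the other rows by more than $1$. Column $*$ is worse than column $1$, and column $1$ is worse than columns $0$ and $2$, again by more than $1$. Consequently the six terms

$$1-p,\quad1-q,\quad1-\bar v,\quad1-\bar w,\quad1-\bar x_0,\quad\bar\ell$$

are nonincreasing.

Moreover, a term whose value lies in $[c,3\delta]$ decreases at rate at least $\nu(c)$. For the binary terms this is immediate. For the last two, apply (2) to an inferior action and a favored action, both of probability at least $c/2$.

*Step 4: (C3) persists.* Let $f=(A-\delta)/8-v$ and suppose that $0<f<\delta/8$. Then $A>\delta$, so $\dot v\ge0$.

If $A<3\delta$, Step 3 gives $\dot A\le0$. If $A\ge3\delta$, then $\delta/8<v<3/8$, so $\dot v\ge2\delta K_1h(\delta/8)=2\ge\dot A/8$. In both cases $\dot f\le0$.

*Step 5: the release is final.* Let $t_1$ be the first time at which $A\le2\delta$. By Step 3, $A$ is nonincreasing after $t_1$. While $A\ge\delta/4$, one of its terms is at least $\delta/12$. So $A\le\delta/4$ from time $t_1+T_1$ on.

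From that time the drive of $v$ is at most $-\frac14$. Therefore $B$ is nonincreasing, and it decreases at rate at least $\nu(\tau/8)$ while $B\in[\tau/2,3\delta]$.

Let $t_2$ be the first time $t\ge t_1+T_1$ at which $B\le\tau-\zeta$. We claim that

$$w\ge\mu/2\ \text{ on }[0,t_2];\qquad B\le\tau\ \text{ and }\ \dot w\le0\ \text{ after }t_2.\tag{5}$$

The second assertion follows from the monotonicity of $B$ and from $K_2\ge1$. For the first, consider three periods.

- Before $t_1$, (C3) gives $B\ge v\ge2\delta'$, so $w$ does not decrease.
- On $[t_1,t_1+T_1]$, it loses at most $T_1(K_2\tau+\zeta)\le\mu/4$.
- On $[t_1+T_1,t_2]$, it can decrease only while $|B-\tau|\le\zeta$. This lasts at most $2\zeta/\nu(\tau/8)\le\mu/4$, and the rate of decrease is at most $1$.

This proves (5).

If $w<(B-\delta')/8$, then $B>\delta'$. By (5) the time is at most $t_2$, and $w\in[\mu/2,1/2]$. The choice of $K_2$ now gives $\dot w\ge G\ge\dot B/8$. By Lemma 1, (C4) persists for $w$.

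*Step 6: the cell is parked.* On $[0,t_2]$ the bonus of row $0$ is at least $H_1\mu/2$. So $x_0$ is nondecreasing there. While $x_0<1-\beta$, some other row has probability at least $\beta/2$, and hence $\dot x_0\ge\max(G,1/s_1)$.

Thus (C4) persists for $x_0$ up to $t_2$. After $t_2$ it holds because $B<\delta'$. Also $x_0(s_1)\ge1-\beta$, since $s_1<1\le t_2$.

On $[0,s_0]$, (4) gives $B\ge\delta'$. There the penalties make $g$ nondecreasing and $y_*$ nonincreasing. While $g<1-\beta/2$, one of the columns $1,*$ has probability at least $\beta/4$, and one of the columns $0,2$ has probability at least $\mu/2$. Hence $\dot g\ge\max(G,1/s_0)$.

So (C4) for $g$, and also (C5), hold on $[0,s_0]$, and $g(s_0)\ge1-\beta/2$. By (4), $g\ge1-\beta$ on $[s_0,s_1]$.

*Step 7: the cell is released into its cycle.* Let $t_3$ be the first time at which $H_1w\le4\beta$. By (5), $t_3\ge t_2$.

Suppose that $t\le t_3$ and $x_0,g>1-2\beta$. Then row $0$ earns at least $2\beta$, and the other rows earn at most $\beta$. Columns $0$ and $2$ earn at least $-2\beta$, and the other columns earn at most $-\frac15$. So $x_0$ and $g$ are nondecreasing.

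Lemma 1 gives $x_0,g\ge1-\beta$ on $[s_1,t_3]$. In particular (C4) for $g$, and also (C5), hold up to $t_3$. Moreover $\Psi(x,y)\le2\beta$ at time $t_3$.

After $t_3$, (5) bounds the bonus by $4\beta$ and the penalties by $H_2\tau\le\beta$. The payoff differences in the cell are therefore within $5\beta$ of those of $-\Psi$. Lemma 2 gives (C5), and (C4) holds because $B<\delta'$. □

Each $C_j$ is convex. Lemmas 5 and 6 therefore show that **the convex hull of every $(h,\zeta)$-run starting in $C$ is contained in $C$.**

### 3.3 Proof of Theorem 1

Consider the network profile with $p_0=q_0=p_3=q_3=0$ and $v_j=w_j=x_{j0}=y_{j0}=1$ for all $j$. It satisfies (C1)–(C5) for $j=0$ strictly. So does some nearby fully mixed profile $z^\circ$ with rational coordinates.

Let $m$ be a common denominator of these coordinates. At each site, replace each action $a$ by $mz^\circ_a$ identical copies. At the eleventh state, give each agent $m$ identical actions. For $\pi\in\Phi$, let $z(\pi)$ be the network profile obtained by adding up the probabilities of copies. Put

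$$M=\{\pi:z(\pi)\in C\}.$$

The uniform profile is mapped to $z^\circ$. If $\pi$ is uniformly distributed on $\Phi$, the components of $z(\pi)$ have Dirichlet distributions with parameters $mz^\circ$. They converge in probability to $z^\circ$ as $m\to\infty$. A large $m$ therefore gives assertion 1.

Now let $\gamma$ and $h$ be given. Build the network for the rate bound $\bar h(t)=h(t/m)/m^2$, and call its error tolerance $\bar\zeta$. By Lemma 4 and compactness there is $\varepsilon>0$ such that, at each point of $C^+$, some action earns at least $3\varepsilon$ more than its owner's mixed action at that site.

Put $\zeta=\bar\zeta/2$ and $e=\min(\zeta,\varepsilon)$. Consider all games that satisfy (3) at every $\pi\in\Phi$, where $U$ is evaluated at $z(\pi)$ and at the actions being copied. This set is nonempty by Lemma 3. It is open because $Q$ is jointly continuous in the game and the profile, and $\Phi$ is compact.

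Take an $(h,\zeta)$-run in such a game and add up the flows between copies. Each resulting flow is a sum of at most $m^2$ flows. Each action has a copy that carries at least a fraction $1/m$ of its probability. Hence $t\mapsto z(\pi(t/m^2))$ is an $(\bar h,\bar\zeta)$-run of the network. Since $z$ is linear, Lemmas 5 and 6 give (a).

Finally, if $\pi$ is within distance $1/4$ of $M$, then $z(\pi)\in C^+$. So some advantage at $\pi$ is at least $3\varepsilon-e>\varepsilon$. This gives (b). □

## 4. DISCUSSION

**Methods that are covered.** Since $m$ is fixed before $h$, a single rate bound covers all of the following dynamics.

1. The replicator dynamic (1), which is continuous-time natural policy gradient with softmax policies.
2. The Smith dynamic, with $J_{ab}=\pi_a(Q(b)-Q(a))_+$.
3. Projected gradient ascent. Its flows are $(Q(b)-Q(a))_+/|I|$ between the actions of a set $I$ that contains the support [15].
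4. Projected policy gradient with a uniform initial state. It multiplies the preceding flows by normalized state occupancies, which lie in $[(1-\gamma)/11,1]$.
5. Any of these with learning rates that vary arbitrarily by agent, state and time within a fixed interval $[\lambda_0,1]$, where $\lambda_0>0$. This includes the WoLF principle [4].

Multiplicative updates with sufficiently small steps are covered too. One such update follows (1) with frozen action values, and the freezing error is absorbed by $\zeta$.

In particular, in the games of Theorem 1, Nash-DE never finds an $\varepsilon$-equilibrium, whatever $T$ is. This holds when it is given the exact model, or models that are sufficiently accurate throughout. The convergence theorem of [1] is conditional, and it is not contradicted.

**Limits.** The constants $\varepsilon$ and $\zeta$ are small, and we make no claim about the 1% tolerance used in the experiments of [1]. The theorem does not cover best-response dynamics or unbounded ratios of learning rates. It also requires that a restart use one set of weights for all agents and states, and only the last run.

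**The shape of the trap.** Let $F_T(\pi)$ be the time average over $[0,T]$ of the solution of (1) that starts at $\pi$.

LEMMA 7. *In any discounted stochastic game, let $X\subseteq\Phi$ be homeomorphic to a closed ball, and let $u$ be a fully mixed profile. Suppose that $(1-T^2)F_T+T^2u$ maps $X$ into itself for all $T\in(0,\frac12]$. Then $X$ contains a Nash equilibrium.*

PROOF. By Brouwer's theorem the map has a fixed point $\pi\in X$, and $\pi$ is fully mixed. Let $D(t)$ be the advantage of an action $a$ along the solution of (1) from $\pi$. Advantages are smooth on $\Phi$, so $|D(t)-D(0)|\le ct$, where $c$ depends only on the game. Using $e^\xi\ge1+\xi$, we get

$$\frac1{1-T^2}>\frac{F_T(\pi)_a}{\pi_a}=\frac1T\int_0^T\exp\Big(\int_0^tD\Big)dt\ \ge\ 1+\frac{T}{2}D(0)-\frac{cT^2}6 .$$

Hence every advantage at $\pi$ is at most $(4+c/3)T$. Let $T\to0$ and take a convergent subsequence. □

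In particular, a closed convex set that contains a fully mixed profile and is invariant under (1) contains an equilibrium. So the trap has to contain the convex hull of each of its runs without being convex itself. Our ring of four polytopes achieves this. It was suggested by the flows of Wilson [19] and of Kuperberg and Reed [13], which block long trajectories without creating rest points.

## 5. ANCHORED NASH-DE ALGORITHM

Lemma 7 also indicates a repair. Fix an arbitrarily small open ball $O$ of fully mixed profiles, for instance around the uniform profile. After each run, mix the average with a profile from $O$. Mixing with a fixed point in this way goes back to Halpern [9].

**Algorithm 1** Anchored Nash-DE

> Input: accuracy $\varepsilon>0$, initial profile $\pi$
>
> **while** $\pi$ is not an $\varepsilon$-equilibrium **do**
>
> &emsp;Draw $T,\lambda\in[0,1]$ and $u\in O$ independently and uniformly
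>
> &emsp;$\pi\leftarrow(1-\lambda)F_T(\pi)+\lambda u$
>
> **end while**

Here $F_0$ is the identity, and all agents use the same draws.

THEOREM 2. *In every discounted stochastic game with finitely many agents, states and actions, Algorithm 1 with the exact model terminates almost surely from every initial profile.*

PROOF. Let $X$ be the closure of the set of profiles reachable from $O$ by finitely many updates with arbitrary parameters $(T,\lambda,u)$. By continuity, every update maps $X$ into itself.

Taking $T=0$ shows that for each $\pi\in X$, the set $X$ contains the convex hull of $\{\pi\}\cup O$. Let $u_0$ be the center of $O$. Then the half-open segment $[u_0,\pi)$ lies in the interior of $X$, relative to the affine hull of $\Phi$.

The radial function of $X$ about $u_0$ is therefore positive and lower semicontinuous. It is upper semicontinuous because $X$ is closed. So $X$ is homeomorphic to a closed ball, and by Lemma 7 it contains a Nash equilibrium.

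Consequently some finite sequence of updates leads from a point of $O$ to a profile whose advantages are all less than $(1-\gamma)\varepsilon$. Precede it by an update with $\lambda=1$ that moves to this point of $O$. The resulting sequence, of length $n$ say, succeeds from every initial profile.

By continuity and the compactness of $\Phi$, all sufficiently close parameter sequences succeed from every initial profile as well. So each block of $n$ iterations ends the loop with a probability that is bounded away from zero, whatever happened before. □

Theorem 2 gives no useful bound on the running time. A polynomial bound should not be expected, because the problem is PPAD-hard [6]. The theorem shows that Theorem 1 becomes false under this small enlargement of the allowed restarts.

## 6. CONCLUSION

We have shown that restarting from an average of the last run is not a general method for finding Nash equilibria of general-sum discounted stochastic games. For dynamics satisfying a fixed rate bound, there is an open set of 2-agent games in which the equilibria cannot be approached from the uniform profile or from most others. This holds for all run lengths and all weights. Mixing with profiles from a small fixed ball makes an approximate equilibrium reachable in every game. We leave open whether such traps exist in bimatrix games, in zero-sum discounted stochastic games, or for best-response dynamics.
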